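\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Q}{\mathbb Q}
\newcommand{\LL}{\mathbb L}
\newcommand{\He}{\mathrm{He}}
\newcommand{\Gal}{\operatorname{Gal}}
\newcommand{\one}{\mathbf 1}

\title{Lower Bounds for the Rescaling of\\ Freezing Cauchy--Bessel Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cauchy--Bessel processes are subordinated Bessel processes on Weyl chambers in $\R^N$. For a start at the origin, Voit obtained freezing limits with Lebesgue densities by compressing a single direction. He left open the case of starting points $\sqrt k\,x$, where $x$ is an interior point and the multiplicity $k$ tends to infinity. We determine how many directions must then be compressed. For the root system $A_{N-1}$ and every interior $x$ this number is $1$, $\lfloor N/2\rfloor$ or $N-1$, according as $x$ is a Hermite configuration, another symmetric configuration, or neither. We also solve the problem for $D_N$, and for $B_N$ with multiplicities $(\nu k,k)$ apart from finitely many $\nu$ for each $N$. An example shows that exceptional $\nu$ occur. For generic $x$, polynomial rescalings yield a limit with a density on $\R^N$ only if their degree is at least the Coxeter number. The classification combines the monodromy of the frozen trajectories with the Galois groups of Laguerre polynomials.
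\end{abstract}

\noindent\emph{2020 Mathematics Subject Classification:} 60F05; 60B20; 82C22; 33C45; 12F10

\section{Introduction}

When the inverse temperature tends to infinity, the $\beta$-Hermite and Laguerre ensembles concentrate at scaled zeros of orthogonal polynomials and have Gaussian fluctuations \cite{DE}. Voit \cite{V1} found the corresponding results for Cauchy--Bessel ensembles. These are the distributions of
\[
Y_k:=X_{T,k},
\]
where $(X_{t,k})_{t\ge0}$ is a Bessel process of type A, B or D in $\R^N$ with multiplicity of order $k$, started at the origin, and $T$ is an independent one-sided $1/2$-stable time. The random time causes fluctuations of size $\sqrt k$ in one direction. After this direction is compressed by $k^{-1/2}$, the $Y_k$ converge to a distribution with a Lebesgue density on a half space \cite[Theorems 3.8, 4.4, 5.3]{V1}. For Bessel processes, central limit theorems are also known for starting points $\sqrt k\,x$ with $x$ in the interior of the Weyl chamber \cite{VW1}. Whether they carry over to Cauchy--Bessel processes is left open in \cite[Remark 4.5(5)]{V1}.

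We show exactly how much of the result of \cite{V1} survives for these starting points. Let $d(x)$ be the dimension of the affine hull of the frozen trajectory $\phi(t)=\lim_k X_{t,k}/\sqrt k$. It follows rather directly from \cite{VW1} that a tight affine rescaling of $Y_k$ must compress $d(x)$ directions by $k^{-1/2}$, that its limits live in dimension at most $N+1-d(x)$, and that both bounds are attained; see Theorem~\ref{affine}. Our main results, Theorems~\ref{main-A}, \ref{main-B} and~\ref{main-D}, compute $d(x)$. One has $d(x)=1$ precisely for the self-similar configurations formed by Hermite or Laguerre zeros. For \emph{every} other interior point the answer is as follows.
\begin{center}
\begin{tabular}{ll}
$A_{N-1}$: & $d(x)=\lfloor N/2\rfloor$ if $x$ is symmetric about its mean, and $d(x)=N-1$ otherwise;\\[2pt]
$B_N$: & $d(x)=N$ for the multiplicities $(\nu k,k)$, if $\nu$ avoids a finite set $\mathcal E_N$;\\[2pt]
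$D_N$, $N\ne4$: & $d(x)=N-1$ if $x_N=0$, and $d(x)=N$ otherwise;\\[2pt]
$D_4$: & $d(x)=1+\#\{x_1-x_2,\ x_3-x_4,\ x_3+x_4\}$.
\end{tabular}
\end{center}
Thus, for a nonsymmetric start of type A, the center of gravity is the only linear statistic with bounded fluctuations, and all affine limits live on surfaces. The sets $\mathcal E_N$ cannot be omitted, as $2\in\mathcal E_3$ by Example~\ref{exception}. In Theorem~\ref{poly} we also admit polynomial rescalings. For $x$ outside a proper algebraic set we find the largest dimension of a limit for each degree. Full dimension requires the degree $N$, $2N$ or $2N-2$ for the types A, B or D.

The frozen particles are the zeros of a polynomial solution of a heat equation. This description is due to \cite{VW2,V2} in the present context; see \cite{NTW} for its formulation by finite free convolutions and \cite{HH,PKS} for the complex dynamics of such zeros. As far as we know, the linear relations between these zeros have not been determined before. Generic starting points can be handled by algebraic geometry alone, and the difficulty is to exclude sporadic ones. We use the classical principle that the linear relations between the roots of a polynomial form a Galois module; see, e.g., \cite{Gi}. Each rational matrix which commutes with the monodromy of $\phi$ turns out to give a quadratic relation between Hermite or Laguerre zeros. We rule these relations out by starting from the theorems of Schur \cite{Sc} and Laishram \cite{L} on Galois groups of Laguerre polynomials.

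Section~\ref{s2} reduces the probabilistic question to the computation of $d(x)$ and introduces the monodromy group. Section~\ref{s3} provides the arithmetic. The root systems of types A, B and D are treated in Sections~\ref{s4}--\ref{s6}, and polynomial rescalings in Section~\ref{s7}.

\section{Cauchy--Bessel processes and frozen trajectories}\label{s2}

Throughout, $N\ge3$ is fixed; for type B we also allow $N=2$. The set $R_+$ of positive roots consists of the $e_i-e_j$ for $A_{N-1}$, of the $e_i\pm e_j$ for $D_N$, and of the $e_i\pm e_j$ and $e_i$ for $B_N$, where $i<j$. We write $\mathcal W$ for the Weyl group and $\one:=(1,\dots,1)$. A point $x$ is \emph{interior} if $\langle\alpha,x\rangle>0$ for all $\alpha\in R_+$. Put $\kappa(e_i\pm e_j):=1$, $\kappa(e_i):=\nu$ with a fixed $\nu>0$, and
\[
H(y):=\sum_{\alpha\in R_+}\kappa(\alpha)\frac{\alpha}{\langle\alpha,y\rangle}.
\]
For an interior point $x$ and large $k$, the Bessel process and the frozen trajectory are given by
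\[
{\rm d}X_{t,k}={\rm d}B_t+kH(X_{t,k})\,{\rm d}t,\quad X_{0,k}=\sqrt k\,x,
\qquad\text{and}\qquad \dot\phi=H(\phi),\quad\phi(0)=x,
\]
with a Brownian motion $(B_t)$. The trajectory exists for all $t\ge0$ and stays in the interior \cite{AV}. Let $T$ be independent of $(B_t)$ with the density $(2\pi)^{-1/2}t^{-3/2}{\rm e}^{-1/(2t)}$ on $]0,\infty[$. Then $Y_k:=X_{T,k}$ is the Cauchy--Bessel process at the time $\sqrt2$ used in \cite{V1}. We need the following part of \cite[Theorems 2.2, 3.2, 4.3]{VW1}.

\begin{Theorem}\label{fclt}
For $k\to\infty$, $X_{t,k}-\sqrt k\,\phi(t)\to W_t$ almost surely and locally uniformly in $t$, where ${\rm d}W_t={\rm d}B_t+DH(\phi(t))W_t\,{\rm d}t$ and $W_0=0$.
\end{Theorem}

By variation of constants, $W_t$ is centered Gaussian with a regular covariance matrix for $t>0$. The next lemma is the usual argument for the convergence of types; cf.~\cite{B}.

\begin{Lemma}\label{types}
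Let $Z_k\to Z$ in distribution, and assume that no nontrivial linear combination of the coordinates of $Z$ vanishes almost surely. If $M_k$ are matrices of fixed size such that $(M_kZ_k)$ is tight, then $(M_k)$ is bounded. Each limit point of the distributions of $M_kZ_k$ is the distribution of $MZ$ for some matrix $M$.
\end{Lemma}

\begin{proof}
If $\|M_k\|\to\infty$ and $M_k/\|M_k\|\to M\ne0$ along a subsequence, then tightness gives $MZ=0$ almost surely, a contradiction. The second statement follows by passing to subsequences.
\end{proof}

We now put
\[
V_x:=\operatorname{span}\{\phi(t)-x\colon t\ge0\},\qquad d(x):=\dim V_x,
\]
and denote the orthogonal projection onto $V_x$ by $\Pi$.

\begin{Theorem}\label{affine}
Let $x$ be an interior point.
\begin{enumerate}\itemsep=0pt
\item[$(1)$] The random variables $Z_k:=\big(k^{-1/2}\Pi+I-\Pi\big)\big(Y_k-\sqrt k\,x\big)$ converge in distribution to
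\[
Z:=\phi(T)-x+(I-\Pi)W_T.
\]
The distribution $\mu_x$ of $Z$ has the support $\{\phi(t)-x\colon t\ge0\}+V_x^\perp$ of dimension $N+1-d(x)$.
\item[$(2)$] Let $A_k\in\R^{N\times N}$ and $b_k\in\R^N$ be such that $A_kY_k+b_k$ is tight along a sequence $k\to\infty$. Then $\|A_k\Pi\|=O(k^{-1/2})$, so at least $d(x)$ singular values of $A_k$ are $O(k^{-1/2})$. Every limit distribution is an affine image of $\mu_x$.
\end{enumerate}
\end{Theorem}

\begin{proof}
We have $Z_k=\phi(T)-x+(k^{-1/2}\Pi+I-\Pi)(Y_k-\sqrt k\,\phi(T))$, so the convergence follows from Theorem~\ref{fclt}. The support is as stated because $T$ has a positive density and $W_t$ is nondegenerate. By the definition of $V_x$, it lies in no affine hyperplane. Hence Lemma~\ref{types} applies to the vectors $(1,Z_k)$. As $A_kY_k+b_k=A_k(\sqrt k\,\Pi+I-\Pi)Z_k+b_k'$ with constants $b_k'$, this gives~(2).
\end{proof}

To study $V_x$ we use the monic Hermite polynomials $\He_n$ for the weight ${\rm e}^{-u^2/2}$ and the monic Laguerre polynomials
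\begin{equation}\label{laguerre}
q_n^\nu(w):=(-2)^nn!\,L_n^{(\nu-1)}(w/2)=\sum_{j=0}^n(-1)^{n-j}\binom nj\Bigg(\prod_{l=j}^{n-1}(2\nu+2l)\Bigg)w^j.
\end{equation}
They satisfy $\He_{2n}(u)=q_n^{1/2}(u^2)$, $\He_{2n+1}(u)=uq_n^{3/2}(u^2)$ and $q_n^0(w)=wq_{n-1}^2(w)$; see \cite[Chapter~V]{Sz}. For type D we put $\nu:=0$. Let $r$ be the interior point whose coordinates are the zeros of $\He_N$ for type A, and whose squared coordinates are the zeros of $q_N^\nu$ for the types B and D. Then $t\mapsto\sqrt t\,r$ solves $\dot\phi=H(\phi)$ \cite{AV}. We call $x$ \emph{self-similar} if it is a positive multiple of $r$, up to adding a multiple of $\one$ for type A. In this case $V_x=\R r$, and $\mu_x$ has a Lebesgue density.

By \cite[(2.9), (3.11), (4.5)]{VW2}, the polynomials $P(t,z):=\prod_i(z-\phi_i(t))$ for type A and $Q(t,w):=\prod_i(w-\phi_i(t)^2)$ for the types B and D satisfy
\[
\partial_tP=-\tfrac12\partial_z^2P,\qquad \partial_tQ=-2\big(w\partial_w^2+\nu\partial_w\big)Q.
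\]
They are therefore linear combinations of the polynomials $t^{j/2}\He_j(z/\sqrt t)$ and $t^jq_j^\nu(w/t)$ respectively. The space $V_x$ is not changed by a shift of time or, for type A, by a translation along $\one$. \emph{Until the end of Section~\ref{s6} we use this to arrange that $\|\phi(t)\|^2=t\|r\|^2$, and that $\sum_i\phi_i=0$ for type A.} With $s:=t^{-1/2}$, the coordinates of $u(s):=\phi(t)/\sqrt t$ then solve
\begin{align}
\He_N(u_i)+\sum_{j=3}^Nc_js^j\He_{N-j}(u_i)&=0&&\text{(type A)},\label{eq-A}\\
q_N^\nu(u_i^2)+\sum_{j=2}^Nc_{2j}s^{2j}q_{N-j}^\nu(u_i^2)&=0&&\text{(types B, D)}\label{eq-B}
\end{align}
with constants $c_j$, which all vanish if and only if $x$ is self-similar. In particular $u(s)\to r$ for $s\to0$, and so $r\in V_x$.

Assume that $x$ is not self-similar. For the types A and B let $m\ge3$ be the least index with $c_m\ne0$. The equations have simple roots at $s=0$. Hence $u$ is holomorphic near $0$, and
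\begin{equation}\label{expansion}
u(s)=r+s^ma+O(s^{m+1}),\qquad a\ne0,
\end{equation}
where
\begin{equation}\label{def-a}
a_i=-c_m\frac{\He_{N-m}(r_i)}{\He_N'(r_i)}\quad\text{(type A)},\qquad
a_i=-c_m\frac{q^\nu_{N-m/2}(r_i^2)}{2r_i\,(q_N^\nu)'(r_i^2)}\quad\text{(type B)}.
\end{equation}
An expansion of the form \eqref{expansion} for type D is given in Section~\ref{s6}.

The algebraic function $\phi$ can be continued along all paths in $\C$ which avoid a finite set $S$. Continuation along a loop replaces $\phi$ by $g\phi$ with a unique $g\in\mathcal W$. For type D this uses that $\prod_i\phi_i$ is constant, which holds because $\partial_tQ(t,0)=0$. These elements $g$ form the \emph{monodromy group} $G\subset\mathcal W$. We extend $\langle\cdot,\cdot\rangle$ bilinearly to $\C^N$. Products and powers of vectors are taken coordinatewise.

\begin{Lemma}\label{monodromy}\leavevmode
\begin{enumerate}\itemsep=0pt
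\item[$(1)$] $V_x$ is $G$-invariant, and $\Pi$ is a real linear combination of symmetric rational matrices which commute with $G$.
\item[$(2)$] If $f$ is a $G$-invariant polynomial, then $f(\phi(t))$ is a polynomial in $t$.
\item[$(3)$] Assume \eqref{expansion} with $m\ge3$. If $F\colon\C^N\to\C^N$ is a homogeneous polynomial map of degree $\delta\le m$ which commutes with $G$, then
\begin{equation}\label{relation}
\langle DF(r)a,r\rangle=(m-1)\langle F(r),a\rangle.
\end{equation}
In particular $\langle Ar,a\rangle=0$ for all matrices $A$ commuting with $G$. Moreover, $d(x)\ge2$.
\end{enumerate}
\end{Lemma}

\begin{proof}
A vector $\lambda$ lies in $V_x^\perp$ if and only if $\langle\lambda,\phi\rangle$ is constant, and this persists under analytic continuation. So $\Pi$ commutes with $G$. Being symmetric and commuting with $G$ are rational linear conditions, which proves (1). The function in (2) is single-valued, algebraic and bounded near $S$, hence a polynomial.

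For (3) consider the single-valued algebraic function $\omega:=\langle F(\phi),\dot\phi\rangle$. Near $t_0\in S$ the branches of $\phi$ are bounded Puiseux series, so $\omega=o(|t-t_0|^{-1})$. Thus $\omega$ is a polynomial in $t=s^{-2}$. On the other hand,
\[
2\omega=s^{1-\delta}\big\langle F(u(s)),\,u(s)-su'(s)\big\rangle.
\]
The coefficient of the positive power $s^{m+1-\delta}$ must vanish, which is \eqref{relation}. For $F=A$ and $F=A^{\rm T}$ we get $\langle Aa,r\rangle=(m-1)\langle Ar,a\rangle$ and $\langle Ar,a\rangle=(m-1)\langle Aa,r\rangle$, so $\langle Ar,a\rangle=0$. Finally, $\phi=s^{-1}r+s^{m-1}a+\cdots$ shows that $r,a\in V_x$, and $A=I$ gives $a\perp r$.
\end{proof}

\section{Zeros of Hermite and Laguerre polynomials}\label{s3}

In this section $\nu\in\{1/2,3/2,2\}$, and $r_1>\dots>r_n>0$ are the square roots of the zeros $w_i$ of $q:=q_n^\nu$. Put $\LL:=\Q(w_1,\dots,w_n)$. By \cite[(5.1.2) and Section 6.71]{Sz},
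\begin{equation}\label{ode-disc}
2wq''+(2\nu-w)q'+nq=0,\qquad \operatorname{disc}q=2^{n(n-1)}\prod_{j=1}^nj^j(j+\nu-1)^{j-1},
\end{equation}
and these two identities hold for all $\nu$. The following result is due to Schur \cite{Sc} for $\nu=2$, and for $\nu=1/2,3/2$ if $n>12$. For $\nu=1/2,3/2$ and all $n$ see \cite{L}.

\begin{Theorem}\label{schur}
The group $\Gal(\LL/\Q)$ is the symmetric group $S_n$ for $\nu=1/2,3/2$. It contains the alternating group for $\nu=2$. In all three cases $q$ is irreducible over $\Q$.
\end{Theorem}

We need information about the square roots as well. As in \cite{Sc,Haj,L}, it comes from suitable primes.

\begin{Lemma}\label{independent}
Let $\nu\in\{1/2,3/2\}$ and $n\ge3$, or $\nu=2$ and $n\ge4$. Then $1$ and the products $r_ir_j$, $i<j$, are linearly independent over $\LL$.
\end{Lemma}

\begin{proof}
We first show that
\begin{equation}\label{not-in}
r_ir_j\notin\LL\quad\text{for some } i\ne j.
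\end{equation}
For an odd prime $p$ let $K$ be the maximal unramified extension of $\Q_p$. We regard the $r_i$ as elements of $\overline K$, with the valuation normalized by $v(p)=1$. Let $b_j$ be the coefficient of $w^j$ in $q$.

Suppose that $v(b_0)=1$ and that the least index $e$ with $v(b_e)=0$ satisfies $0<n-e<p$. By the differential equation in \eqref{ode-disc}, a nonzero multiple root of $q$ modulo $p$ has multiplicity at least $p$. So the $n-e$ nonzero roots modulo $p$ are simple. By Hensel's lemma, $q$ factors over $K$ into an Eisenstein polynomial $f$ of degree $e$ and linear factors whose roots are units. Let $w_i$ be a root of $f$ and $w_j$ a unit root. Then $v(r_ir_j)=1/(2e)$. Hence \eqref{not-in} holds provided that $f$ splits over $K(w_i)$, since this field has the value group $e^{-1}\mathbb Z$. We distinguish four cases.

\emph{(a) $\nu\in\{1/2,3/2\}$ and $(\nu,n)\ne(1/2,3)$.} For $n\ge4$, Bertrand's postulate provides a prime with $n<p\le2n-3$. For $(\nu,n)=(3/2,3)$ take $p=5$. By \eqref{laguerre}, $v(b_0)=1$ and $e=p/2+1-\nu<n<p$. The extension $K(w_i)/K$ is tame and therefore Galois. So $f$ splits over it.

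\emph{(b) $\nu=2$ and $n\ne5$.} Choose a prime with $(n+1)/2<p<n$, namely $p=n-1$ for $n=4,6$ and a prime given by Bertrand's postulate for $n\ge7$. Here $b_j=\pm2^{n-j}\binom nj(n+1)!/(j+1)!$. As $p$ divides $\binom n{p-1}$ but not $\binom np$, we get $v(b_0)=1$ and $e=p$. By \eqref{ode-disc}, $v(\operatorname{disc}f)=v(\operatorname{disc}q)=2p-2$. For each $\lambda$, the condition $v(w-w')>\lambda$ is a Galois invariant equivalence relation on the roots of $f$. Since $p$ is prime, all differences of distinct roots have the same valuation, which must be $2/p$. Thus $w_i^{-2p}f(w_i+w_i^2X)$ is monic and integral with separable reduction. It splits over $K(w_i)$ by Hensel's lemma.

\emph{(c) $(\nu,n)=(2,5)$.} For $p=3$ the valuations of $b_0,\dots,b_5$ are $2,2,1,1,1,0$. So two roots have valuation $1/2$ and three have valuation $1/3$. The inertia group $\Gal(\LL K/K)$ lies in $S_2\times S_3$ and has cyclic Sylow $2$-subgroups, so its order divides $6$. But some $r_ir_j$ has valuation $5/12$.

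\emph{(d) $(\nu,n)=(1/2,3)$.} We have $q=w^3-15w^2+45w-15\equiv(w+3)(w^2-5w+8)$ modulo $13$, with an irreducible quadratic factor. Hence $\LL$ embeds in the unramified quadratic extension of $\Q_{13}$. In its residue field $\mathbb F_{169}$ the root $-3$ is a square. The other two roots are not, because their norm $8$ is not a square modulo $13$. So some $w_iw_j$ is not a square in $\LL$.

This proves \eqref{not-in}. The group $E:=\Gal(\LL(r_1,\dots,r_n)/\LL)$ acts by sign changes. As a subgroup of $\{\pm1\}^n$ it is stable under even permutations of the coordinates, by Theorem~\ref{schur}. By \eqref{not-in} it contains a nonconstant sign vector. The product of this vector and its image under a suitable $3$-cycle has exactly two entries $-1$. Hence $E$ contains all sign vectors with product $1$.

For $n=4$ we even have $E=\{\pm1\}^4$. Indeed, for $\nu=1/2,3/2,2$ the number $(r_1r_2r_3r_4)^2$ is $105$, $105$, $30$ modulo rational squares, while $\operatorname{disc}q$ is $7$, $15$, $5$. As $\Q(\sqrt{\operatorname{disc}q})$ is the only quadratic subfield of $\LL$, we get $r_1r_2r_3r_4\notin\LL$.

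In all cases the characters $1$ and $\varepsilon\mapsto\varepsilon_i\varepsilon_j$ of $E$ are therefore distinct. The numbers in the lemma are eigenvectors of $E$ for these characters, and so they are independent.
\end{proof}

\begin{Corollary}\label{diagonal}
Let $(\nu,n)$ be as in Lemma~\ref{independent}. Let $\psi\in\Q(w)$ have finite nonzero values $\psi_i:=\psi(r_i^2)$, and let $M\in\Q^{n\times n}$ satisfy
\[
\sum_{i,j=1}^nM_{ij}\psi_ir_ir_j\in\LL.
\]
If $M$ is symmetric, then it is diagonal. If $M$ is skew-symmetric and the $\psi_i$ are not all equal, then $M=0$.
\end{Corollary}

\begin{proof}
Lemma~\ref{independent} gives $M_{ij}\psi_i+M_{ji}\psi_j=0$ for $i\ne j$. The group $\Gal(\LL/\Q)$ is transitive on unordered pairs. So a nonzero off-diagonal entry forces $\psi_i=-\psi_j$ for all $i\ne j$ in the first case, which is impossible for $n\ge3$. In the second case it forces $\psi_i=\psi_j$ for all $i,j$.
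\end{proof}

\section{Lower bounds for the root system $\boldsymbol{A_{N-1}}$}\label{s4}

Put $n:=\lfloor N/2\rfloor$ and $i':=N+1-i$. We call $x$ \emph{symmetric} if $x_i+x_{i'}$ does not depend on $i$. Let
\[
U:=\operatorname{span}\{f_1,\dots,f_n\},\qquad f_i:=e_i-e_{i'}.
\]

\begin{Theorem}\label{main-A}
Let $x$ be an interior point for $A_{N-1}$ which is not self-similar. If $x$ is symmetric, then $V_x=U$ and $d(x)=\lfloor N/2\rfloor$. Otherwise $V_x=\one^\perp$ and $d(x)=N-1$.
\end{Theorem}

The center of gravity is constant and the flow preserves symmetry. So $V_x\subset\one^\perp$, and $V_x\subset U$ for symmetric $x$. We prove the reverse inclusions in two parts, using the following facts.

The numbers $r_1,\dots,r_n$ are those of Section~\ref{s3} with $\nu=1/2$ or $3/2$. As $q_n^\nu$ is irreducible,
\begin{equation}\label{nonzero}
\He_{N-j}(r_i)\ne0\qquad\text{for } i\le n,\ 3\le j\le N.
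\end{equation}
Moreover, \eqref{eq-A} gives $u_i(-s)=-u_{i'}(s)$. A large loop in the $t$-plane changes $s$ into $-s$. Hence $G$ contains the permutation $J\colon i\mapsto i'$, whose eigenspace for the eigenvalue $-1$ is $U$.

\begin{proof}[First part of the proof of Theorem~\ref{main-A}]
Let $\Gamma$ be the graph on $\{1,\dots,N\}$ with the edges $\{g(i),g(i')\}$ for $g\in G$ and $i\le n$. We show that $\Gamma$ is connected if $x$ is not symmetric. As $J\in G$, this also shows that $G$ is transitive.

Since $x$ is not symmetric, there is a least odd $l\ge3$ with $c_l\ne0$. Let $\tilde u$ be the solution of \eqref{eq-A} with $\tilde u(0)=r$ after all terms with odd $j$ are deleted. Then $\tilde u_{i'}=-\tilde u_i$ and
\begin{equation}\label{odd-term}
u_i=\tilde u_i+c_lb_is^l+O(s^{l+1}),\qquad b_i:=-\frac{\He_{N-l}(r_i)}{\He_N'(r_i)}.
\end{equation}
Here $b_i=b_{i'}$ is the value at $r_i^2$ of a rational function over $\Q$. All $b_i$ are nonzero. This follows from \eqref{nonzero} and, for the middle index when $N$ is odd, from the fact that $N-l$ is even.

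Each component $I$ of $\Gamma$ is stable under $J$. Therefore
\[
\sigma_I:=\sum_{i\in I}\phi_i=c_ls^{l-1}\sum_{i\in I}b_i+O(s^l)\longrightarrow0\qquad\text{for }t\to\infty.
\]
The group $G$ permutes the components. By Lemma~\ref{monodromy}(2), the elementary symmetric functions of the $\sigma_I$ are polynomials in $t$. They tend to $0$, so all $\sigma_I$ vanish. Thus $\sum_{i\in I}b_i=0$ for every component $I$.

In particular no component is a single point. If $\Gamma$ were disconnected, we would get a nonempty proper subset $I_0$ of $\{1,\dots,n\}$ with $\sum_{i\in I_0}b_i=0$. By Theorem~\ref{schur} we may apply the transposition of some $i\in I_0$ and some $j\notin I_0$ to this equation, which gives $b_i=b_j$. Applying $S_n$ again we find $b_1=\dots=b_n$, and then $b_1=0$, a contradiction.
\end{proof}

\begin{proof}[Second part of the proof of Theorem~\ref{main-A}]
It suffices to show that $U\subset V_x$. This settles the symmetric case. In the other case $V_x$ then contains $e_i-e_j$ for each edge $\{i,j\}$ of the connected graph $\Gamma$, so $V_x=\one^\perp$.

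Let $N\ge6$, and let $A$ be a symmetric rational matrix which commutes with $G$. It commutes with $J$, so it acts on $U$. Let $M$ be its matrix in the basis $f_1,\dots,f_n$, which is again symmetric and rational. We claim that $M$ is diagonal. Below, $\psi\in\Q(w)$ is read off from \eqref{def-a}, and $\psi(r_i^2)\ne0$ for $i\le n$ by \eqref{nonzero}.

If $m$ is even, then $a\in U$ and $a_i=c_mr_i\psi(r_i^2)$. Lemma~\ref{monodromy}(3) gives
\[
2c_m\sum_{i,j\le n}M_{ij}\psi(r_i^2)r_ir_j=\langle Ar,a\rangle=0.
\]
If $m$ is odd, then $a_i=c_m\psi(r_i^2)$ for all $i$, and $ra\in U$. Now \eqref{relation} with $F(y)=A(y^2)$ gives
\[
4c_m\sum_{i,j\le n}M_{ij}\psi(r_i^2)r_ir_j=2\langle A(ra),r\rangle=(m-1)\langle A(r^2),a\rangle\in c_m\LL.
\]
In both cases $M$ is diagonal by Corollary~\ref{diagonal}. By Lemma~\ref{monodromy}(1), each $f_i$ is thus an eigenvector of $\Pi$. As $\Pi$ fixes $r=\sum_{i\le n}r_if_i$, it fixes all $f_i$.

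It remains to treat $N\le5$. For $N=3$ we have $U=\R r\subset V_x$. For $N=4,5$ and symmetric $x$ the claim follows from $d(x)\ge2$. So let $N\in\{4,5\}$, let $x$ be nonsymmetric, and suppose that $V_x\cap U=\R r$. Recall that $G$ is transitive.

For $N=4$, \eqref{odd-term} shows that $V_x\not\subset U$. Being $J$-invariant, $V_x$ is spanned by $r$ and $(1,-1,-1,1)$. Its orthogonal complement in $\one^\perp$ is the line through $(r_2,-r_1,r_1,-r_2)$. As $r_1>r_2>0$, this line is not invariant under a transitive group, a contradiction.

For $N=5$, $G$ contains a $5$-cycle, which has simple eigenvalues. So the complexification of $V_x$, and with it the line $\C r$, is defined over $\Q({\rm e}^{2\pi{\rm i}/5})$. But $r_1^2/r_2^2=(7+2\sqrt{10})/3$ does not lie in this field.
\end{proof}

\begin{Remark}\leavevmode
\begin{enumerate}\itemsep=0pt
\item[(1)] As $\langle W_t,\one\rangle=\langle B_t,\one\rangle$, the limit $\mu_x$ for nonsymmetric $x$ is the distribution of $\phi(T)-x+\sqrt{T/N}\,\xi\,\one$ with a standard normal $\xi$ independent of $T$. The covariance structure which determines the density in \cite[Theorem 3.8]{V1} is lost under every affine rescaling, except for the center of gravity.
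\item[(2)] Theorem~\ref{main-A} has arithmetic content itself. Suppose that $\He_N$ and $\He_{N-m}$, $m\ge3$, had two common positive zeros $r_i\ne r_j$. If $c_m$ is real and is the only nonzero constant in \eqref{eq-A}, we would obtain for large $t$ a real trajectory with $r_j\phi_i=r_i\phi_j$, contradicting the theorem.
\end{enumerate}
\end{Remark}

\section{Lower bounds for the root system $\boldsymbol{B_N}$}\label{s5}

We now consider the multiplicities $(k_1,k_2)=(\nu k,k)$. Let $\mathcal E_N$ be the set of all $\nu>0$ for which some interior point $x$ is not self-similar and yet has $d(x)<N$.

\begin{Theorem}\label{main-B}
For each $N\ge2$, $\mathcal E_N$ is a finite set of algebraic numbers. It contains neither $1/2$ nor $3/2$, and it does not contain $2$ if $N\ne3$.
\end{Theorem}

\begin{proof}
By Lemma~\ref{monodromy}(3), $\mathcal E_2$ is empty. Let $N\ge3$. We admit arbitrary complex vectors $c=(c_4,c_6,\dots,c_{2N})\ne0$ in \eqref{eq-B}. Let $u$ be the solution with $u(0)=r$, and let $V\subset\C^N$ be the span of its Taylor coefficients. As $u$ is even in $s$, this is also the span of the increments of $\phi:=u/s$. For a real trajectory we thus have $\dim V=d(x)$. The proof of Lemma~\ref{monodromy} only used the algebraic equation for $\phi$. So $V$ is $G$-invariant, and part (3) of that lemma remains valid.

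We first show that $V=\C^N$ if $(\nu,N)$ is one of the pairs in Lemma~\ref{independent}. By \eqref{def-a} and the irreducibility of $q_N^\nu$, we have $a_i=c_mr_i\psi(r_i^2)$ with $\psi\in\Q(w)$ and $\psi(r_i^2)\ne0$. These values are not all equal, since $\langle r,a\rangle=0$. Let $A$ be a rational matrix which commutes with $G$. Its symmetric and skew-symmetric parts also commute with $G$. Lemma~\ref{monodromy}(3) and Corollary~\ref{diagonal} show that $A$ is diagonal. Hence all complex matrices commuting with $G$ are diagonal. By Maschke's theorem $V$ is the range of such a matrix, so it is a coordinate subspace. As it contains $r$, it is $\C^N$.

We now let $\nu$ vary in $\Omega:=\C\setminus\{0,-1,\dots,1-N\}$, with any choice of the square roots $r_i$. Let $\mathcal R$ be the ring obtained from $\Q[\nu]$ by inverting $\nu(\nu+1)\cdots(\nu+N-1)$. By \eqref{laguerre} and \eqref{ode-disc}, the constant term and the discriminant of $q_N^\nu$ are units of $\mathcal R$. So $w\,(q_N^\nu)'(w)$ is a unit of $\mathcal R[w]/(q_N^\nu)$. Solving \eqref{eq-B} recursively for $u_i/r_i$, we therefore get
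\[
u_i(s)=r_i\sum_{l\ge0}g_l(r_i^2)s^{2l}
\]
with polynomials $g_l(w)$ of degree less than $N$ and coefficients in $\mathcal R[c]$. These coefficients are homogeneous of weight $l$ when $c_{2j}$ is given the weight $j$.

The $r_i^2$ are distinct and nonzero. Hence $\dim V<N$ if and only if all $N\times N$ minors of the coefficient matrix of $(g_l)_{l\ge0}$ vanish. After the substitution $c_{2j}=\gamma_j^j$, these minors are homogeneous polynomials in $\gamma_2,\dots,\gamma_N$ over $\mathcal R$. By the main theorem of elimination theory \cite[Theorem I.5.7A]{Har}, the $\nu\in\Omega$ for which they have a nontrivial common zero form a Zariski closed subset defined over $\Q$. This subset does not contain $1/2$. It is therefore a finite set of algebraic numbers, and it contains $\mathcal E_N$.
\end{proof}

\begin{Remark}
The proof does not identify $\mathcal E_N$. The only exception known to us is the one in Example~\ref{exception}. For every $\nu>0$, however, Lemma~\ref{monodromy}(3) and Theorem~\ref{affine} show that an affine limit with a density on $\R^N$ exists only for self-similar $x$.
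\end{Remark}

\section{Lower bounds for the root system $\boldsymbol{D_N}$ and an exceptional $\boldsymbol{B_3}$-case}\label{s6}

Put $n:=N-1$. Here $r=(r_1,\dots,r_n,0)$ with the numbers $r_i$ of Section~\ref{s3} for $\nu=2$. If $x_N=0$, then $\phi_N=0$, and $(\phi_1,\dots,\phi_n)$ is a trajectory of type $B_n$ with $\nu=2$ \cite[Lemma 4.1]{VW1}.

\begin{Theorem}\label{main-D}
Let $N\ge3$, and let $x$ be an interior point for $D_N$ which is not self-similar.
\begin{enumerate}\itemsep=0pt
\item[$(1)$] If $N\ne4$, then $d(x)=N-1$ for $x_N=0$, and $d(x)=N$ for $x_N\ne0$.
\item[$(2)$] If $N=4$, then $d(x)-1$ is the number of distinct values among
\[
\xi_1:=x_1-x_2,\qquad\xi_2:=x_3-x_4,\qquad\xi_3:=x_3+x_4.
\]
\end{enumerate}
\end{Theorem}

\begin{Lemma}\label{transitive}
If $x_N\ne0$, then $G$ permutes the coordinate axes transitively.
\end{Lemma}

\begin{proof}
Otherwise there is an orbit $I$ with $N\notin I$. By Lemma~\ref{monodromy}(2), $\prod_{i\in I}\phi_i^2$ and $\prod_{i\notin I}\phi_i^2$ are polynomials in $t$. Their product is the nonzero constant $\prod_ix_i^2$. So both are constant, although the first one tends to infinity.
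\end{proof}

\begin{proof}[Proof of Theorem~\ref{main-D}(1)]
For $x_N=0$ apply Theorem~\ref{main-B}. Let $x_N\ne0$, and let $A$ be a symmetric rational matrix which commutes with $G$. By Lemma~\ref{transitive}, its diagonal is constant, and all rows have the same number $\rho$ of nonzero off-diagonal entries. We show that $\rho=0$. Then $\Pi$ is scalar by Lemma~\ref{monodromy}(1), and so $V_x=\R^N$.

Let $l\ge4$ be the least index with $c_l\ne0$ in \eqref{eq-B}. For $i\le n$ the root $r_i$ is simple, so $u_i$ is holomorphic and even in $s$. As $\prod_i\phi_i$ is constant, we have
\begin{equation}\label{expansion-D}
u_i=r_i+c_lr_i\psi(r_i^2)s^l+O(s^{l+2})\quad(i\le n),\qquad u_N=\frac{x_1\cdots x_N}{u_1\cdots u_n}\,s^N,
\end{equation}
where $\psi:=-q^0_{N-l/2}/\big(2w\,(q_N^0)'\big)$. The numerator has degree less than $n$, so $\psi(r_i^2)\ne0$ by Theorem~\ref{schur}.

If $N$ is odd, a large loop acts by $\operatorname{diag}(-1,\dots,-1,1)$. Hence $A_{iN}=0$ for $i\le n$, and $\rho=0$.

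Let $N\ge6$ be even. By \eqref{expansion-D}, the expansion \eqref{expansion} holds with $m=\min(l,N)$. If $l>N$, then $a$ is a multiple of $e_N$, and Lemma~\ref{monodromy}(3) gives $\sum_{i\le n}A_{Ni}r_i=0$. After multiplication by $r_1$, Lemma~\ref{independent} shows that all these $A_{Ni}$ vanish. So $\rho=0$.

If $l<N$, then $a_N=0$, and $\langle Ar,a\rangle=0$ reads
\[
\sum_{i,j\le n}A_{ij}\psi(r_i^2)r_ir_j=0.
\]
If $l=N$, we apply \eqref{relation} to the maps $y\mapsto A(y^3)$ and $y\mapsto y^2\,(Ay)$, which commute with $G$. For $\alpha:=\langle Ar,r^2a\rangle$ and $\beta:=\langle A(r^3),a\rangle$ this gives $3\alpha=(m-1)\beta$ and $2\alpha+\beta=(m-1)\alpha$. Hence $m(m-4)\alpha=0$. As $m=N\ge6$ and $r_N=0$, we obtain
\[
\sum_{i,j\le n}A_{ij}\,r_i^2\psi(r_i^2)\,r_ir_j=0.
\]
In both cases Corollary~\ref{diagonal} gives $A_{ij}=0$ for distinct $i,j\le n$, so $\rho\le1$. If $\rho=1$, then all $A_{iN}$ with $i\le n$ are nonzero, and the last row has $n>1$ nonzero off-diagonal entries. Thus $\rho=0$.
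\end{proof}

\begin{proof}[Proof of Theorem~\ref{main-D}(2)]
We use triality. Each permutation of the simple roots $e_1-e_2$, $e_3-e_4$, $e_3+e_4$ extends to an orthogonal map which fixes $e_2-e_3$ and preserves $R_+$. These maps commute with the flow, fix $r$, normalize $\mathcal W$, and permute $\xi_1,\xi_2,\xi_3$. They permute in the same way the $\mathcal W$-orbits $\mathcal F_1,\mathcal F_2,\mathcal F_3$ of the corresponding fundamental weights. Each $\mathcal F_j$ consists of an orthonormal basis and its negative, where
\[
\mathcal F_1=\{\pm e_1,\dots,\pm e_4\},\qquad\mathcal F_2\cup\mathcal F_3=\big\{\tfrac12(\pm1,\pm1,\pm1,\pm1)\big\}.
\]
Lemma~\ref{transitive} says that $G$ is transitive on the four lines of $\mathcal F_1$ if $\xi_2\ne\xi_3$. By triality the same holds for $\mathcal F_2$ if $\xi_1\ne\xi_3$, and for $\mathcal F_3$ if $\xi_1\ne\xi_2$.

If $\xi_1=\xi_2=\xi_3$, the trajectory stays in the plane fixed by triality. Then $d(x)=2$, by Lemma~\ref{monodromy}(3) for $B_3$.

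Otherwise we may assume that $\xi_1\notin\{\xi_2,\xi_3\}$. As $\Pi$ commutes with $G$, we then have $\langle\Pi v,v\rangle=\frac14\operatorname{tr}\Pi$ for all $v\in\mathcal F_2\cup\mathcal F_3$. This means that $\sum_{i<j}\Pi_{ij}\varepsilon_i\varepsilon_j=0$ for all $\varepsilon\in\{\pm1\}^4$. So $\Pi$ is diagonal. Since $r\in V_x$, the space $V_x$ contains $e_1,e_2,e_3$. It contains $e_4$ if and only if $\phi_4$ is not constant. As $\prod_i\phi_i$ is constant, this holds if and only if $x_4\ne0$, that is, $\xi_2\ne\xi_3$.
\end{proof}

\begin{Example}\label{exception}
Consider $B_3$ with $\nu=2$. By Theorem~\ref{main-D}(2) with $x_4=0$, an interior point which is not self-similar has $d(x)=2$ if $x_1=x_2+x_3$, and $d(x)=3$ otherwise. For instance, $H(3,2,1)=\frac1{60}(157,92,65)$ lies in this plane and is not proportional to $(3,2,1)$. Hence $2\in\mathcal E_3$. For the start $\sqrt k\,(3,2,1)$, the statistic $\langle Y_k,e_1-e_2-e_3\rangle$ converges in distribution without any rescaling. For $\nu\notin\mathcal E_3$, a nonzero linear statistic with bounded fluctuations exists only for self-similar starting points.
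\end{Example}

\section{Polynomial rescalings}\label{s7}

We finally ask whether nonlinear maps can restore a limit with a density. We return to the time parametrization with $\phi(0)=x$. For the invariant theory used below see \cite[Chapter 3]{Hu}. The basic invariants of $\mathcal W$ on $\R^N$ have the degrees
\[
1,2,\dots,N\quad(A_{N-1}),\qquad 2,4,\dots,2N\quad(B_N),\qquad 2,4,\dots,2N-2,\ N\quad(D_N).
\]
The largest degree is the Coxeter number $h$. Let $\Delta(\ell)$ be the number of degrees which are at most $\ell$, counted with multiplicity.

\begin{Theorem}\label{poly}
Fix one of these root systems, with arbitrary $\nu>0$ for type B. For all interior points $x$ outside a proper algebraic subset of $\R^N$ and all $\ell\ge2$, the following holds.
\begin{enumerate}\itemsep=0pt
\item[$(1)$] If $F_k\colon\R^N\to\R^{N'}$ are polynomial maps of degree at most $\ell$ and $F_k(Y_k)$ converges in distribution along a sequence $k\to\infty$, then the limit is concentrated on a set of Hausdorff dimension at most $\Delta(\ell)$.
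\item[$(2)$] For $N'=\Delta(\ell)$ there are such maps for which the limit has a Lebesgue density.
\end{enumerate}
In particular, a limit with a density on $\R^N$ can be obtained if and only if $\ell\ge h$.
\end{Theorem}

\begin{proof}
We first choose invariants which are constant along the flow. For type A these play the role of the finite free cumulants of \cite{AP}. The derivation $\partial_H:=\langle H,\nabla\rangle$ maps invariant polynomials to invariant polynomials and lowers the degree by $2$. The invariant $\theta(y):=\langle y,y\rangle/\|r\|^2$ satisfies $\partial_H\theta=1$. Complete $\theta$ to a system $\theta,f_1,\dots,f_{N-1}$ of basic invariants, and put
\[
\eta_j:=\sum_{i\ge0}\frac{(-\theta)^i}{i!}\,\partial_H^if_j.
\]
Then $\partial_H\eta_j=0$, and $\theta,\eta_1,\dots,\eta_{N-1}$ are again basic invariants. Their Jacobian determinant is a nonzero multiple of $\prod_{\alpha\in R_+}\langle\alpha,y\rangle$. As $\eta(\sqrt t\,r)$ is constant, $\eta(r)=0$. Since the invariants separate orbits, the complex zero set of $\eta$ is $\C\cdot\mathcal Wr$.

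The map $\eta\colon\C^N\to\C^{N-1}$ is dominant. So $\eta(x)$ is a regular value for all $x$ outside a proper algebraic set. Fix such an $x$, and consider the projective variety given by
\[
\eta_j(y)=\eta_j(x)\,y_0^{\deg\eta_j},\qquad j=1,\dots,N-1.
\]
Its points at infinity correspond to the vectors in $\mathcal Wr$, where $D\eta$ has rank $N-1$. It is thus a smooth complete intersection curve. Such a curve is connected \cite[Exercise III.5.5]{Har}, hence irreducible. A polynomial which vanishes on the trajectory therefore vanishes on all orbits $\mathcal W\phi(t)$.

By Chevalley's theorem, $\R[y]$ is a free module over $\R[\theta,\eta]$ with a homogeneous basis $(\chi_\sigma)$ of $|\mathcal W|$ elements. The $\chi_\sigma$ span all functions on the orbit $\mathcal W\phi(t)$, so they are linearly independent there. If $\sum_\sigma g_\sigma(\theta)\chi_\sigma$ vanishes on the trajectory for some polynomials $g_\sigma$, then $g_\sigma(\theta(x)+t)=0$ for all $t$, and so $g_\sigma=0$. Hence the analytic functions $t\mapsto(\theta^i\chi_\sigma)(\phi(t))$ are linearly independent.

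The products $(\eta-\eta(x))^\gamma\theta^i\chi_\sigma$ of degree at most $\ell$, with multi-indices $\gamma$, form a basis of the polynomials of degree at most $\ell$. Let $Z_k$ be the vector of their values at $Y_k/\sqrt k$, each multiplied by $k^{|\gamma|/2}$. By Theorem~\ref{fclt}, $Y_k/\sqrt k\to\phi(T)$ and
\[
\sqrt k\,\big(\eta(Y_k/\sqrt k)-\eta(x)\big)\longrightarrow\zeta:=D\eta(\phi(T))W_T
\]
almost surely. Given $T$, the vector $\zeta$ is a nondegenerate Gaussian vector in $\R^{N-1}$. So $Z_k$ converges to the vector $Z$ with the coordinates $\zeta^\gamma\,(\theta^i\chi_\sigma)(\phi(T))$. Conditioning on $T$ and using the preceding paragraph, we see that no nontrivial linear combination of these coordinates vanishes almost surely.

Now $F_k(Y_k)=M_kZ_k$ with suitable matrices $M_k$. By Lemma~\ref{types}, the limit in (1) is the distribution of some $MZ$. This is a smooth function of $T$ and of the $\zeta_j$ with $\deg\eta_j\le\ell$, that is, of $\Delta(\ell)$ real variables. This proves (1). For (2), let $F_k(y)$ have the components $\theta(y/\sqrt k)$ and $\sqrt k\,(\eta_j(y/\sqrt k)-\eta_j(x))$ with $\deg\eta_j\le\ell$. The limit has the components $\theta(x)+T$ and $\zeta_j$, and so it has a density.
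\end{proof}

\begin{Remark}
Some restriction on $x$ is needed in Theorem~\ref{poly}, since affine maps suffice for self-similar points. In contrast to the affine case, we do not determine the exceptional points here.
\end{Remark}

\end{document}
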